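# Cutting Plane Complexity of Federated Distributionally Robust Optimization with Non-Convex Objectives: Lower Bound and Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting plane methods for federated distributionally robust optimization (FDRO), such as ASPIRE-EASE, access the uncertainty set only by maximizing linear functions over it. We determine how many such cuts are needed for non-convex objectives. Let the $N$ local objectives be $L$-smooth and $G$-Lipschitz on $\mathbb R^d$, with initial gap $\Delta$. The goal is a point at which some distribution within $\varepsilon/L$ of the worst case has squared gradient norm at most $\varepsilon$. Put $K=\min\{N,G^2/\varepsilon\}$. For small $\varepsilon$, $G^2\ge L\Delta$ and $N\gtrsim\log(L\Delta/\varepsilon)$, we prove that $\Omega(KL\Delta/\varepsilon)$ cuts are necessary for general polyhedral uncertainty sets. The bound holds for every randomized algorithm that evaluates the objectives at no more than $e^{cK}$ points, where $c>0$ is a universal constant. We also give a deterministic algorithm that matches it unless $G^2/\varepsilon$ is exponential in $L\Delta/\varepsilon$. This algorithm reuses its cuts, so it pays the logarithmic factor of convex cutting plane methods once rather than at every step. Finally, we derive the optimal iteration complexity of the corresponding asynchronous protocol.

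**Index Terms.** Distributionally robust optimization, federated learning, cutting plane method, lower bound, complexity analysis.

## I. Introduction

Training data are increasingly held by many devices whose distributions differ. A model that minimizes the average of their losses $f_1,\dots,f_N$ can serve some devices poorly. FDRO [1], [2] instead solves

$$
\min_{w\in\mathbb R^d}F(w),\qquad F(w)=\max_{p\in\mathcal P}\sum_{j=1}^N p_jf_j(w),\tag{1}
$$

where the uncertainty set $\mathcal P$ is a nonempty compact convex set of probability vectors.

Jiao, Yang and Song [1] proposed the asynchronous algorithm ASPIRE-EASE for non-convex $f_j$. It replaces $\mathcal P$ by finitely many cuts, each found by maximizing a linear function over $\mathcal P$. This interface lets one algorithm handle six different uncertainty sets. A cut is generated every $k$ iterations until iteration $T_1$, after which the cuts are frozen. The resulting $\mathcal O(\varepsilon^{-3})$ guarantee concerns the frozen relaxation, and the number of cuts $\lfloor T_1/k\rfloor$ enters the analysis as a constant.

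**Motivation.** Three questions follow. First, how many cuts are needed for a guarantee about (1) itself? Second, a cut remains valid when $w$ moves, even without convexity, so how much can be saved by reusing cuts? Third, what is the best iteration complexity of an asynchronous method that generates one cut every $k$ iterations?

**Contributions.** We answer these questions for the stationarity criterion, parameter range and evaluation budget stated in the abstract.

1. We construct instances on which every randomized algorithm needs $\Omega(KL\Delta/\varepsilon)$ cuts. The algorithm may store all cuts and may maximize arbitrary linear functions over $\mathcal P$.
2. We give an algorithm that uses $\mathcal O(N(L\Delta/\varepsilon+\log(2+G^2/\varepsilon)))$ cuts. The logarithm is additive. A simple variant attains the lower bound when $N\ge G^2/\varepsilon$.
3. With delay bound $\tau$, the optimal number of master iterations is $\Theta((\tau+kK)L\Delta/\varepsilon)$, provided that at most half of the workers are guaranteed to be active and $K\gtrsim\log k$.

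## II. Preliminaries

### A. Cutting Plane Methods for FDRO

Write $f=(f_1,\dots,f_N)$ and $\sigma(\xi)=\max_{p\in\mathcal P}\langle p,\xi\rangle$, so that $F=\sigma\circ f$. The master has two operations.

- In a **round**, it chooses finitely many points and receives every $f_j$ and $\nabla f_j$ at these points.
- In a **cut**, it chooses any $\xi\in\mathbb R^N$ and receives a maximizer of $\langle p,\xi\rangle$ over $\mathcal P$. Ties are broken by a fixed rule that is part of the instance.

The master knows the numerical parameters of the problem and has no other access to $f$ or $\mathcal P$. Its memory, computation and randomness are unrestricted.

### B. Related Complexity Bounds

Cut generation is known in robust optimization as pessimization [3]. For a single convex problem in $N$ variables, the optimal number of cutting plane steps at high accuracy is of order $N\log(1/\varepsilon)$ [4].

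The function $F$ is $L$-weakly convex, and one round followed by one cut yields a subgradient. The subgradient method therefore needs $\mathcal O(G^2L\Delta/\varepsilon^2)$ cuts to make the squared gradient of the Moreau envelope at most $\varepsilon$ [5]. Trust-region and prox-linear methods solve $\mathcal O(L\Delta/\varepsilon)$ convex subproblems [6], [7]. Solving each of them afresh by cutting planes costs a further factor of $N$ times a logarithm. Cutting plane inner loops have also been used for Goldstein stationarity [8].

Lower bounds are known for smooth non-convex problems [9], [10], non-convex–concave problems [12], [13], and Goldstein stationarity [14]. They count first-order queries to the objective. We are not aware of an earlier bound that determines the number of cuts in terms of $N$, or that separates cuts from gradient evaluations.

Our construction uses the hidden directions of [9], a smooth progress indicator in the spirit of [10], and the bit-guessing argument behind convex lower bounds [4], [11]. The new ingredient is a polytope in $\mathbb R^N$ that stores exponentially many independent guessing problems, of which the losses select one at a time.

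## III. Cut-Accumulating Trust-Region Method

Set $V=\varepsilon/L$ and $r=\sqrt\varepsilon/L$, and let $\mathbb B_r$ be the Euclidean ball of radius $r$. At the current point $w$, let $J$ be the Jacobian of $f$ and put $b=f(w)-F(w)\mathbf 1$. For the set $\mathcal A$ of all cuts generated so far, define

$$
\mathcal C=\{\xi:\langle p,\xi\rangle\le0\ \ \forall p\in\mathcal A\},\qquad
\mathcal X=b+J\mathbb B_r+[3V/4,V]^N .
$$

The search takes place in the space of loss vectors, where old cuts remain valid. The outer iteration is a standard trust-region step [6].

**Algorithm 1.** Start with $w=0$ and $\mathcal A=\emptyset$.

1. Perform a round at $w$. Generate a cut at $f(w)$, which gives $F(w)$ and $b$.
2. If some $p\in\operatorname{conv}\mathcal A$ satisfies
$$
-\langle p,b\rangle+r\|J^\top p\|\le V,\tag{2}
$$
return $(w,p)$.
3. Generate a cut at the center of gravity $\xi$ of $\mathcal C\cap\mathcal X$.
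4. If $\sigma(\xi)>0$, go to Step 2. Otherwise write $\xi=b+Js+e$ with $s\in\mathbb B_r$ and $e\in[3V/4,V]^N$, replace $w$ by $w+s$, and go to Step 1.

## IV. A Hard Uncertainty Set

The instance has $n$ stages and uses $4m$ workers. All other workers have zero loss and zero weight. We assume that $m$ exceeds a sufficiently large constant and that $2\le n\le e^{m/20000}$.

### A. Addresses, Passwords and Directions

Stage $t\in\{1,\dots,n\}$ has three attributes.

- Its public *address* is $a_t\in\{\pm1\}^m$. We require $\langle a_t,a_{t'}\rangle\le0.02m$ for $t\ne t'$. Such addresses exist because a random pair violates this with probability at most $e^{-m/5000}$. Put $a_0=0$.
- Its secret *password* $\theta_t$ is uniform in $\{\pm1\}^m$. Put $x_t^*=\theta_t/(2\sqrt m)$.
- Its secret *direction* $u_t$ is uniform in $\{\pm D^{-1/2}\}^D$, where $D=22m$.

All secrets are independent. The instance is *separated* if $\|x_t^*-x_{t'}^*\|>0.2$ for all $t\ne t'$.

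### B. Local Objectives

Fix smooth functions of one variable as follows.

- $\pi$, $\zeta$ and $\chi$ take values in $[0,1]$. They equal $1$ up to $7$, $2$ and $0.08$, and vanish from $8$, $3$ and $0.1$ onward, respectively.
- $\varphi$ is nondecreasing, vanishes on $[-1,1]$, and has slope $1$ outside $(-2,2)$.
- $\psi$ is nondecreasing, vanishes up to $6$, and has slope $1$ from $7$ onward.

The variable is $w=(x,z_1,\dots,z_n)\in\mathbb R^m\times(\mathbb R^D)^n$. Define

$$
y_t=\pi(\|z_t\|)\langle u_t,z_t\rangle\in[-8,8],\qquad v_t=\zeta(y_t)^2,\qquad v_0=0,
$$

$$
A=\sum_{t=1}^n a_t\,v_t\prod_{l<t}(1-v_l)\in\mathbb R^m,\qquad
B=\sum_{t=1}^n\chi(\|x-x_t^*\|)(1-v_{t-1})\,y_t,
$$

$$
H=\sum_{t=1}^n\big[\Lambda_3\psi(\|z_t\|)-\Lambda_2\varphi(y_t)\big]-B .
$$

The universal constants $\Lambda_1,\Lambda_2,\Lambda_3$ are chosen in Appendix A. The $4m$ losses are

$$
H\pm2\Lambda_1A_i\quad\text{and}\quad H\pm2\Lambda_1\sqrt m\,x_i,\qquad i=1,\dots,m.\tag{3}
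$$

Stage $t$ is *complete* when $y_t>3$. If $t$ is the first incomplete stage and $|y_t|<1$, then $A=a_t$. In that situation the losses reveal $u_t$ only when $x$ is close to $x_t^*$.

### C. The Polytope

For $0\le t\le n$, $1\le i\le m$ and $\omega=\pm1$, define a *candidate* distribution $p^{t,i,\omega}$. It puts mass $1/2$ on the worker with loss $H-2\Lambda_1\omega\sqrt m\,x_i$. For $t\ge1$, it spreads the remaining mass evenly over the $m$ workers $H+2\Lambda_1a_{t,l}A_l$. For $t=0$, it spreads this mass evenly over all $2m$ workers $H\pm2\Lambda_1A_l$. Thus

$$
\langle p^{t,i,\omega},f\rangle=H+\Lambda_1\Big(\frac{\langle a_t,A\rangle}{m}-\omega\sqrt m\,x_i\Big).\tag{4}
$$

A candidate is *present* if $t=0$ or $\omega=\theta_{t,i}$. The set $\mathcal P$ is the convex hull of the $m(n+2)$ present candidates. A cut returns the best present candidate, with ties broken by a fixed public order.

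## V. Complexity Analysis

**Definition 1** (Stationary point). A point $w$ is *$(\varepsilon,\delta)$-stationary* if some $p\in\mathcal P$ satisfies

$$
\Big\|\sum_jp_j\nabla f_j(w)\Big\|^2\le\varepsilon,\qquad F(w)-\langle p,f(w)\rangle\le\delta .
$$

**Assumption 1** (Smoothness and boundedness). Each $f_j$ has an $L$-Lipschitz gradient and satisfies $\|\nabla f_j\|\le G$ on $\mathbb R^d$. Moreover, $F(0)-\inf F\le\Delta$.

**Setting 1** (Parameter range). With $K=\min\{N,G^2/\varepsilon\}$ and a sufficiently large universal constant $C$,

$$
G^2\ge L\Delta,\qquad \varepsilon/L\le\delta\le\Delta/C,\qquad K\ge C\ln(\Delta/\delta).
$$

**Theorem 1** (Lower bound). There is a universal constant $c\in(0,1)$ with the following property under Setting 1. Consider a randomized algorithm that evaluates the objectives at no more than $e^{cK}$ points and has either

- (a) a budget of $cK\Delta/\delta$ cuts, or
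- (b) a budget of $c\Delta/\delta$ rounds.

Then there is an instance satisfying Assumption 1 on which, with probability at least $3/4$, the output is farther than $\sqrt\varepsilon/L$ from every $(\varepsilon,\delta)$-stationary point. In this instance $\mathcal P$ is a polytope, both $d$ and the number of vertices are $\mathcal O(K\Delta/\delta)$, and $f_j\equiv0$ for $j>K/2$.

*Proof:* See Appendix A.

**Theorem 2** (Upper bound). Under Assumption 1, Algorithm 1 returns an $(\varepsilon,\varepsilon/L)$-stationary point and a certifying distribution. It uses at most $4L\Delta/\varepsilon+1$ single-point rounds and

$$
\mathcal O\Big(N\Big(\frac{L\Delta}{\varepsilon}+\log\Big(2+\frac{G^2}{\varepsilon}\Big)\Big)\Big)
$$

cuts. A variant with the same guarantee and the same bound on rounds uses $\mathcal O((1+G^2/\varepsilon)(1+L\Delta/\varepsilon))$ cuts.

*Proof:* See Appendix B.

**Corollary 1** (Cutting plane complexity). Suppose that Setting 1 holds with $\delta=\varepsilon/L$ and that $\ln(G^2/\varepsilon)\le L\Delta/\varepsilon$. Among algorithms that evaluate at most $e^{cK}$ points and succeed with probability at least $1/2$, the optimal number of cuts is

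$$
\Theta\Big(\min\Big\{N,\frac{G^2}{\varepsilon}\Big\}\cdot\frac{L\Delta}{\varepsilon}\Big).
$$

*Proof:* Combine Theorem 1(a) with the better of the two methods in Theorem 2. For large $C$, both evaluate at most $e^{cK}$ points. ∎

**Discussion.** The choice $\delta=\varepsilon/L$ corresponds to the usual Moreau envelope criterion [5]. Let $\hat w$ minimize $F+L\|\cdot-w\|^2$ and put $\varrho=\|\hat w-w\|$, so that the envelope gradient has norm $2L\varrho$.

If $(2L\varrho)^2\le\varepsilon$, then $\hat w$ is $(\varepsilon,0)$-stationary and $\varrho\le\sqrt\varepsilon/(2L)$. Hence Theorem 1 covers this criterion. Conversely, if $w$ is $(\varepsilon,\varepsilon/L)$-stationary, then

$$
F(w)-L\varrho^2\ge F(\hat w)\ge F(w)-\varepsilon/L-\sqrt\varepsilon\,\varrho-L\varrho^2/2,
$$

which gives $(2L\varrho)^2\le30\varepsilon$.

For $N\ge G^2/\varepsilon$, Theorem 1 also implies that the subgradient rate of [5] is optimal in this parameter range. We make no priority claim for that dimension-free consequence. Table I compares the bounds.

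**Table I.** Costs for $L=G=\Delta=1$ and $\log(1/\varepsilon)\lesssim N\le1/\varepsilon$.

| Method | Cuts | Rounds |
|---|---|---|
| Subgradient method [5] | $\mathcal O(\varepsilon^{-2})$ | $\mathcal O(\varepsilon^{-2})$ |
| Steps of [6], [7], each solved afresh by cutting planes | $\mathcal O(N\varepsilon^{-1}\log(1/\varepsilon))$ | $\mathcal O(\varepsilon^{-1})$ |
| Algorithm 1 | $\mathcal O(N\varepsilon^{-1})$ | $\mathcal O(\varepsilon^{-1})$ |
| Theorem 1 | $\Omega(N\varepsilon^{-1})$ | $\Omega(\varepsilon^{-1})$ |

## VI. Unified Complexity Analysis

We now charge for delays and cuts together, following the protocol of [1].

**Setting 2** (Asynchronous protocol). In each master iteration, an adversary activates at least $S$ workers. Every worker is active at least once in any $\tau$ consecutive iterations. An active worker reports its loss and gradient at its assigned point and receives a new point. One cut may be generated in each iteration whose index is a multiple of $k$.

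**Theorem 3** (Iteration complexity). Assume the parameter conditions of Corollary 1, together with $S\le N/2$ and $K\ge C\ln(kL\Delta/\varepsilon)$. In Setting 2, the optimal worst-case number of iterations needed to find an $(\varepsilon,\varepsilon/L)$-stationary point with probability at least $1/2$ is

$$
\Theta\big((\tau+kK)\,L\Delta/\varepsilon\big).
$$

*Proof:* A single-point round can be simulated in $2\tau$ iterations, and a cut in $k$ iterations. Theorem 2 gives the upper bound.

For the lower bound, activate the workers $j\le K/2$ only at multiples of $\tau$, and all other workers always. On the instances of Theorem 1, the latter report only zeros. Thus $I$ iterations provide at most $I/\tau$ rounds of at most $K$ points each, and at most $I/k$ cuts.

If $I\le c\tau L\Delta/\varepsilon$, budget (b) is met. If $I\le ckKL\Delta/\varepsilon$, budget (a) is met. In either case the number of evaluated points is at most $K^2kL\Delta/\varepsilon\le K^2e^{K/C}\le e^{cK}$ for large $C$. Theorem 1 applies. ∎

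**Discussion.** Take $L=G=\Delta=1$ and constant $k$ and $\tau$. The best possible iteration bound for the full problem is of order $\min\{N\varepsilon^{-1},\varepsilon^{-2}\}$. A method that freezes its cuts at iteration $T_1$ needs $T_1$ of at least this order. Cut generation therefore cannot be treated as a constant start-up cost for general uncertainty sets. This is consistent with [1], whose guarantee concerns the frozen relaxation.

The stationarity gap of [1] squares the constraint residuals, so its analogue for (1) is the weaker requirement $\delta=\sqrt\varepsilon$. Theorem 1 then gives $\Omega(\min\{N\varepsilon^{-1/2},\varepsilon^{-3/2}\})$ cuts.

## VII. Limitations and Future Work

The lower bound concerns methods that access $\mathcal P$ only through cuts, and the hard set is a general polytope. It does not apply to a method that exploits the explicit description of, for example, the $CD$-norm set of [1]. We also treat unconstrained parameters, whereas [1] projects onto a box.

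Our bounds match at $\delta=\varepsilon/L$. We do not know the optimal dependence on larger $\delta$, or the exact complexity when $G^2\ll L\Delta$ or $N\ll\log(L\Delta/\varepsilon)$. Some condition on $N$ is necessary, since two cuts determine $\mathcal P$ when $N=2$. Finally, Algorithm 1 computes centers of gravity, and we do not bound its arithmetic cost.

## VIII. Conclusion

In the range of Corollary 1, non-convex FDRO requires $\Theta(\min\{N,G^2/\varepsilon\}L\Delta/\varepsilon)$ cuts. Keeping old cuts removes the logarithmic cost of solving each convex subproblem afresh. In the worst case, no further reuse can save more than a constant factor.

## Appendix A: Proof of Theorem 1

Lemma 1 bounds the derivatives. Lemma 2 shows that every stage must be complete at a stationary point. Lemma 3 shows that an algorithm within budget leaves some stage incomplete. We then rescale.

**Lemma 1.** On a separated instance, the values, gradients and Hessians of $y_t$, $B$ and each $A_i$ are bounded in norm by a universal constant $C_0$. So are the partial derivatives of $B$ and $A_i$ with respect to each $y_t$.

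*Proof:* The claim for $y_t$ follows from the cutoff $\pi$. The summands of $B$ have disjoint supports in $x$, which proves the claim for $B$.

As a function of $v$, $A_i$ is multilinear. It is the expectation of $a_{t,i}$ at the first success $t$ among independent trials with success probabilities $v_t$, with value zero if none succeeds. Hence $|A_i|\le1$. Put $\mu_t=\sum_{l\le t}v_l$. Trial $t$ matters only if all earlier trials fail, so for $s<t$,

$$
\Big|\frac{\partial A_i}{\partial v_t}\Big|\le2\prod_{l<t}(1-v_l)\le2e^{1-\mu_t},\qquad
\Big|\frac{\partial^2A_i}{\partial v_s\partial v_t}\Big|\le4\prod_{l<t,\,l\ne s}(1-v_l)\le4e^{2-(\mu_s+\mu_t)/2}.
$$

Since $v_t=\zeta(y_t)^2$, we have $\|\nabla v_t\|^2=\mathcal O(v_t)$ and $\|\nabla^2v_t\|=\mathcal O(1)$. Also, $\sum_tv_te^{-\mu_t}\le\int_0^\infty e^{-\mu}d\mu=1$.

The $v_t$ depend on disjoint blocks of variables. Therefore $\|\nabla A_i\|^2=\mathcal O(\sum_tv_te^{-2\mu_t})=\mathcal O(1)$. The diagonal blocks of $\nabla^2A_i$ have norm $\mathcal O(1)$, and its off-diagonal part has squared Frobenius norm $\mathcal O((\sum_tv_te^{-\mu_t})^2)=\mathcal O(1)$. ∎

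Choose

$$
\Lambda_1=2C_0+2,\qquad \Lambda_2=C_0(1+\Lambda_1)+1,\qquad \Lambda_3=C_0\Lambda_2(1+\sup\varphi')+1 .
$$

The sum in $H$ is block separable. Hence, for a universal constant $C_2$, the losses (3) on a separated instance are $C_2$-smooth and $C_2(\sqrt n+\sqrt m)$-Lipschitz. We have $F(0)=\Lambda_1$, and the candidates with $t=0$ give $F\ge H\ge-\mathcal O(n)$. After enlarging $C_2$, we also have $F(0)-\inf F\le C_2n$.

**Lemma 2.** On a separated instance, suppose that some stage is incomplete at $w$. If $p\in\mathcal P$ and $F(w)-\langle p,f(w)\rangle\le0.02$, then $\|\sum_jp_j\nabla f_j(w)\|>1/2$.

*Proof:* By (4), $\langle p,f\rangle=H+\Lambda_1(\langle\alpha,A\rangle+\langle g,x\rangle)$ for some vectors $\alpha,g$ with $\|\alpha\|_1\le1$. Let $t$ be the first index with $y_t\le3$. The gradient in block $z_t$ is

$$
\beta\nabla y_t+\lambda\frac{z_t}{\|z_t\|},\qquad
\beta=-\Lambda_2\varphi'(y_t)-\frac{\partial B}{\partial y_t}+\Lambda_1\Big\langle\alpha,\frac{\partial A}{\partial y_t}\Big\rangle,\tag{5}
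$$

where $\lambda=\Lambda_3\psi'(\|z_t\|)\ge0$ and the second term is absent when $\lambda=0$. Note that $|\beta|\le\Lambda_2(1+\sup\varphi')$. If $\|z_t\|\ge7$, the norm of (5) is at least $\Lambda_3-C_0|\beta|\ge1$.

Now let $\|z_t\|<7$, so that $y_t=\langle u_t,z_t\rangle$ and $\nabla y_t=u_t$. If $\lambda>0$, then $\|z_t\|>6$ and $\langle u_t,z_t\rangle/\|z_t\|\le1/2$. Thus, whenever $\beta\le-1$, the squared norm of (5) is at least $\beta^2-|\beta|\lambda+\lambda^2\ge3/4$. Three cases remain.

*Case 1: $|y_t|\ge2$.* Here $\beta\le-\Lambda_2+C_0+\Lambda_1C_0=-1$.

*Case 2: $|y_t|<2$ and $\|x-x_t^*\|\le0.08$.* We have $v_l=0$ for $l<t$, and $v_t=1$ in a neighborhood of $w$. Hence $\partial A/\partial y_t=0$ and $\partial B/\partial y_t=1$, so $\beta\le-1$.

*Case 3: $|y_t|<2$ and $\|x-x_t^*\|>0.08$.* Here $A=a_t$. Fix $z$, and let $h(x)$ be the maximum of the parenthesis in (4) over present candidates. Put $Y_i=\theta_{t,i}\sqrt m\,x_i$. This maximum includes $1-Y_i$ from stage $t$ and $Y_i$ from the candidates with address $a_0$. Therefore

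$$
h(x)\ge\tfrac12+\max_i|Y_i-\tfrac12|\ge\tfrac12+\|x-x_t^*\|.
$$

The condition on the addresses gives $h(x_t^*)\le0.52$. The affine function $\langle\alpha,a_t\rangle+\langle g,\cdot\rangle$ lies below $h$, and is within $0.02$ of $h$ at $x$. It follows that

$$
\langle g,x-x_t^*\rangle\ge\|x-x_t^*\|-0.04\ge\tfrac12\|x-x_t^*\|.
$$

So $\|g\|\ge1/2$, and the gradient in $x$ has norm at least $\Lambda_1/2-C_0=1$. ∎

**Lemma 3.** Let a deterministic algorithm evaluate at most $e^{m/20}$ points, with a budget of either $mn/32$ cuts or $n-1$ rounds. With probability at least $3/4$, the instance is separated and the output satisfies $|y_t|<1$ for some $t$.

*Proof:* We use two consequences of Hoeffding's inequality. First, $y_t=0$ unless $\|z_t\|\le8$, so for fixed $z_t$,

$$
\Pr(|y_t|\ge1)\le2e^{-D/128}\le2e^{-m/6}.\tag{6}
$$

Second, if $\|x-x_t^*\|\le0.1$, then the signs of $x$ and $\theta_t$ disagree in at most $m/25$ coordinates. Hence, for fixed $x$, if at least $m/2$ bits of $\theta_t$ are independent and uniform,

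$$
\Pr(\|x-x_t^*\|\le0.1)\le e^{-(0.42)^2m}\le e^{-m/6}.\tag{7}
$$

In particular, separation fails with probability at most $n^2e^{-m/6}$.

*Cut budget.* A query $\xi$ determines an ordering of all candidates, because the candidates are public. Answer it by scanning this ordering until a present candidate is found, disclosing password bits as they are needed.

Call a stage *closed* while fewer than $m/2$ of its bits have been disclosed. When a scan ends, disclose $\theta_t$ and $u_t$ entirely for each stage that is no longer closed.

Consider a modified run in which rounds are answered after replacing $y_t$ and $\chi(\|x-x_t^*\|)$ by the zero function for every closed stage $t$. These answers depend only on disclosed data. Conditional on the history of the modified run, all undisclosed secrets therefore remain independent and uniform.

Each newly inspected bit ends its scan with conditional probability $1/2$. A scan thus inspects at most two new bits in expectation, and all scans together inspect at most $mn/16$ in expectation. Opening every stage requires $mn/2$ inspections. By Markov's inequality, some stage is still closed at the end with probability at least $7/8$.

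Call an evaluated point, or the output, *lucky* if $|y_t|\ge1$ or $\|x-x_t^*\|\le0.1$ for a stage $t$ that is closed at that time. By (6) and (7), the modified run contains a lucky point with probability at most $3n(e^{m/20}+1)e^{-m/6}$.

Near a point that is not lucky, every closed stage has $\varphi(y_t)=0$, $v_t=1$ and $\chi(\|x-x_t^*\|)=0$. The true and modified answers agree there. Without lucky points, the two runs therefore coincide. For large $m$,

$$
n^2e^{-m/6}+3n(e^{m/20}+1)e^{-m/6}\le1/8,\tag{8}
$$

which proves the claim.

*Round budget.* Disclose all passwords at the start. In a modified run, answer round $i$ after replacing $y_t$ by zero for all $t>i$. The points of round $i$ are then independent of $u_i,\dots,u_n$, and the output is independent of $u_n$.

If every point of round $i$ has $|y_t|<1$ for all $t\ge i$, then locally $v_t=1$ and $\varphi(y_t)=0$ for these $t$. The summands of $B$ with $t>i$ vanish, so the true and modified answers agree. By (6) and (8), with probability at least $7/8$ this holds in every round, the instance is separated, and the output has $|y_n|<1$. ∎

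**Rescaling.** Put $C_1=\max\{50,4C_2,2C_0\}$ and choose $c_1>0$ with $c_1\le\min\{1/8,\,1/C_2,\,1/(16C_2^2)\}$. Set

$$
U=C_1\delta,\qquad \rho=\frac{U}{2\sqrt\varepsilon},\qquad m=\lfloor c_1K\rfloor,\qquad n=\lfloor c_1\Delta/U\rfloor .
$$

For large $C$, Setting 1 ensures the conditions on $m$ and $n$ in Section IV. Also $4m\le K/2$. Replace each loss by $Uf_j(w/\rho)$. On a separated instance:

- The smoothness constant is at most $4C_2\varepsilon/U\le L$.
- Both $m$ and $n$ are at most $c_1G^2/\varepsilon$, because $\Delta/\delta\le L\Delta/\varepsilon\le G^2/\varepsilon$. The Lipschitz constant is therefore at most $2\sqrt\varepsilon\,C_2(\sqrt n+\sqrt m)\le G$.
- The initial gap is at most $UC_2n\le\Delta$.

Thus Assumption 1 holds. Since $\delta/U\le0.02$ and $U/\rho=2\sqrt\varepsilon$, Lemma 2 shows that every $(\varepsilon,\delta)$-stationary point has $y_t>3$ for all $t$. Moving by $\sqrt\varepsilon/L$ changes $y_t$ by at most $C_0\sqrt\varepsilon/(L\rho)\le2C_0/C_1\le1$. An output with some $|y_t|<1$ is consequently farther than $\sqrt\varepsilon/L$ from all such points.

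For a small universal $c$, we have $e^{cK}\le e^{m/20}$, $cK\Delta/\delta\le mn/32$ and $c\Delta/\delta\le n-1$. Apply Lemma 3 for each value of the algorithm's random seed. Averaging yields a separated instance on which the algorithm fails with probability at least $3/4$. ∎

## Appendix B: Proof of Theorem 2

The function $\sigma$ is coordinatewise nondecreasing and satisfies $\sigma(\xi+a\mathbf 1)=\sigma(\xi)+a$. A *phase* is the part of the run spent at one point $w$.

**Correctness and descent.** Both terms on the left of (2) are nonnegative. Hence (2) gives $F(w)-\langle p,f(w)\rangle\le\varepsilon/L$ and $\|J^\top p\|\le V/r=\sqrt\varepsilon$.

When the algorithm moves, $\sigma(b+Js)\le-3V/4$. Since $Lr^2=V$, smoothness gives $f(w+s)\le f(w)+Js+(V/2)\mathbf 1$, and so

$$
F(w+s)\le F(w)-V/4.\tag{9}
$$

The number $R$ of phases is therefore at most $4\Delta/V+1$.

**Potential.** Define

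$$
\mathcal Y=b+J\mathbb B_r+[-V,V]^N,\qquad \Psi=\operatorname{vol}(\mathcal C\cap\mathcal Y).
$$

Since $\sigma(b)=0$, the set $\mathcal C\cap\mathcal Y$ contains $b+[-V,0]^N$. Thus $\Psi\ge V^N$ at all times. Initially $\Psi\le(2Gr+2V)^N$.

**Within a phase.** Suppose that test (2) fails. By the minimax theorem, some $s^*\in\mathbb B_r$ has $\langle p,b+Js^*\rangle<-V$ for all $p\in\mathcal A$. Thus $\xi^*=b+Js^*+V\mathbf 1$ lies in $\mathcal C$. By convexity,

$$
\tfrac78\xi^*+\tfrac18(\mathcal C\cap\mathcal Y)\subseteq\mathcal C\cap\mathcal X\subseteq\mathcal C\cap\mathcal Y,
$$

and hence

$$
8^{-N}\Psi\le\operatorname{vol}(\mathcal C\cap\mathcal X)\le\Psi.\tag{10}
$$

In particular, Step 3 is well defined.

Grünbaum's theorem [15] states that a halfspace containing the center of gravity of a convex body contains at least a fraction $1/e$ of its volume. A cut with $\sigma(\xi)>0$ removes such a halfspace. It therefore multiplies $\operatorname{vol}(\mathcal C\cap\mathcal X)$ by at most $\gamma=1-1/e$. By (10) and $\Psi\ge V^N$, every phase is finite.

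Let phase $t$ execute Step 3 exactly $\nu_t$ times. Apply (10) just before the first and the last execution. Since $\Psi$ does not increase within a phase,

$$
\Psi_t^{\rm end}\le8^N\gamma^{\nu_t-1}\Psi_t^{\rm start}.\tag{11}
$$

This inequality is trivial if $\nu_t=0$.

**Between phases.** Let primes denote quantities at $w+s$, and put $E_t=F(w)-F(w+s)$. Smoothness gives

$$
\|b'-b-Js\|_\infty\le V/2+E_t,\qquad \|(J'-J)s'\|_\infty\le V\quad\text{for }s'\in\mathbb B_r .
$$

Hence $\mathcal Y'\subseteq b+\lambda_t(\mathcal Y-b)$, where $\lambda_t=5/2+E_t/V$. The set $\mathcal C$ is convex and contains $b$, so

$$
\mathcal C\cap\mathcal Y'\subseteq b+\lambda_t\big((\mathcal C\cap\mathcal Y)-b\big).
$$

Therefore

$$
\Psi_{t+1}^{\rm start}\le\lambda_t^N\,\Psi_t^{\rm end}.\tag{12}
$$

**Summation.** We have $\ln\lambda_t\le1+E_t/V$ and $\sum_tE_t\le\Delta$. Multiplying (11) and (12) over all phases and using the two bounds on $\Psi$ gives

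$$
\ln(1/\gamma)\sum_{t=1}^R(\nu_t-1)\le N\Big[R(1+\ln8)+\frac\Delta V+\ln\Big(2+\frac{2G}{\sqrt\varepsilon}\Big)\Big].
$$

The total number of cuts is $R+\sum_t\nu_t$, which proves the first bound.

**The variant.** Replace Steps 2–4 by $\nu=\lceil16G^2/\varepsilon\rceil$ projected subgradient steps on $s\mapsto\sigma(b+Js)$ over $\mathbb B_r$. Start at $s_1=0$ and use step size $r/(G\sqrt\nu)$. Step $i$ uses one cut $p_i$, and $\|J^\top p_i\|\le G$. With $\bar p$ the average of these cuts, the regret bound for projected gradient descent [16] reads

$$
\frac1\nu\sum_{i=1}^\nu\sigma(b+Js_i)\le\min_{s\in\mathbb B_r}\langle\bar p,b+Js\rangle+\frac{Gr}{\sqrt\nu}
\le\langle\bar p,b\rangle-r\|J^\top\bar p\|+\frac V4 .
$$

If some $\sigma(b+Js_i)\le-3V/4$, move by $s_i$, and (9) holds. Otherwise $\bar p$ satisfies (2), and we return $(w,\bar p)$. The variant uses at most $R(\nu+1)$ cuts. ∎
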